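# Optimal Service Curves and Service Rates of the Leaky-Bucket Interleaved Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interleaved regulator (IR) of IEEE TSN Asynchronous Traffic Shaping enforces one leaky-bucket contract per flow with a single FIFO queue. Thomas and Le Boudec proved that, with at least four flows of which three share a contract of rate $r$, no service curve of the IR has a long-term rate above $3r$. We determine the optimal guarantees for any number of flows and arbitrary leaky-bucket contracts. When nothing is known about the input, the optimal long-term rate is the smallest contract rate, and we give the largest strict service curve. We also give the largest service curve and the largest fluid service curve to within one packet, and exactly when each flow's maximum packet size is at least twice its minimum. When the input flows have known leaky-bucket arrival curves, we characterize the optimal long-term rates for the aggregate and for an individual flow. Whenever they are finite and positive, explicit rate-latency curves attain them. With two or more flows that arrive at their contract rates, any excess over the contract bursts brings the aggregate rate down to the smallest contract rate. Finally, deciding whether the delay is bounded, or whether a flow has a nonzero service curve, is strongly coNP-hard for a single IR.

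## I. Introduction

Latency guarantees in time-sensitive networks are commonly certified with network calculus. Each flow is described by an arrival curve and each network element by a service curve. The quality of the certificate therefore depends on the quality of the service curves.

The interleaved regulator (IR) restores the contracts of many flows while keeping only one queue. Its usual analysis rests on the shaping-for-free property, which needs a FIFO system upstream. Without that assumption, one would like to fall back on a service curve.

Thomas and Le Boudec [1] showed that such a curve must be weak. They exhibited a curve whose rate, for identical contracts of rate $r$, is $r$ times the ratio of the smallest to the largest packet size. They also proved the upper bound $3r$ for an IR with at least four flows, three of which share a contract of rate $r$. The optimal rate was left undetermined, as was the benefit of knowing the arrival curves at the input.

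We answer both questions for leaky-bucket contracts. Our contributions are:

- With no knowledge of the input, the optimal long-term rate is the smallest contract rate $r^{\min}$. We give the largest strict service curve. We give the largest simple and fluid service curves to within one packet in general, and exactly under a condition on packet sizes that the Ethernet range satisfies (Theorem 1).
- With known leaky-bucket arrival curves, we characterize the optimal long-term rate for the aggregate (Theorem 2). It is still $r^{\min}$ for two or more flows that conform at their sources and then suffer an arbitrarily small jitter (Corollary 1).
- When the cross traffic has known leaky-bucket arrival curves, the optimal individual rate of a flow $g$ is $r_g\max(0,1-\Lambda)$. Here $r_g$ is the contract rate of $g$ and $\Lambda$ is a load that we define for the cross traffic (Theorem 3).
- We evaluate these rates in closed form for several families and, for Ethernet-like size ranges and rational parameters, by finite linear programs (Propositions 1 and 2). Deciding whether $\Lambda\le1$ is strongly coNP-hard (Theorem 4).

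Sections II to IV give the background, the related work and the model. Section V treats unknown inputs, Section VI known arrival curves, and Section VII computation. Section VIII concludes. The results are explained informally where they are stated and proved in the appendices.

## II. Background

### A. Service Curves

Let $R^{\mathtt B}(t)$ and $R^{\mathtt D}(t)$ be the amounts of data that enter and leave a system strictly before time $t$. Curves are wide-sense increasing and vanish at $0$. We write $|x|^+=\max(x,0)$. The leaky-bucket curve is $\gamma_{r,b}(t)=rt+b$ for $t>0$, and the rate-latency curve is $\beta_{R,T}(t)=R|t-T|^+$. The *long-term rate* of $\beta$ is $\liminf_{t\to\infty}\beta(t)/t$.

We use the four notions of service considered in [1].

- $\beta$ is a *service curve* if $R^{\mathtt D}(t)\ge(R^{\mathtt B}\otimes\beta)(t)=\inf_{0\le s\le t}\{R^{\mathtt B}(s)+\beta(t-s)\}$ for all $t$.
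- $\beta$ is a *strict service curve* if $R^{\mathtt D}(t)-R^{\mathtt D}(s)\ge\beta(t-s)$ whenever $]s,t]$ is backlogged, that is, $R^{\mathtt B}>R^{\mathtt D}$ on $]s,t]$.
- $\beta$ is a *fluid service curve* if the system can be realized as an element with service curve $\beta$ followed by a packetizer. The packetizer releases each packet once it has received all of it.
- $\beta$ is an *individual service curve* for flow $g$ if $R_g^{\mathtt D}\ge R_g^{\mathtt B}\otimes\beta$, whatever $g$ sends.

A curve is *context-agnostic* if its guarantee holds for every packetized input.

### B. The Interleaved Regulator

The IR queues all packets in arrival order. It releases the first one as soon as the shaping curve of that packet's flow allows it. Suppose that the flows conform to their shaping curves and then cross a system that is FIFO for the aggregate. Appending the IR then leaves the worst-case delay of the aggregate unchanged [3]. This is the shaping-for-free property.

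## III. Related Work on Service Guarantees of Regulators

Specht and Samii [2] introduced interleaved shaping, and Le Boudec [3] gave the recursion that we take as its definition. For one flow, the shaping curve is known to be a fluid service curve [4, Thm. 1.7.3]. Service curves that assume the shaping-for-free context appear in [5].

Jiang [6] studied the related length-rate-quotient shaper as a stand-alone element. He showed that it offers the service curve $t\mapsto r^{\min}t$. He also showed that its delay is bounded if the ratios of arrival rate to shaping rate sum to at most one. These are one-sided guarantees for a different regulation rule.

The closest work is [1], whose statements we cite from the arXiv text. Its Theorem 5 gives a strict service curve of rate $\min_fL_f^{\min}/\max_f(L_f^{\max}/r_f)$, where $L_f^{\min}$ and $L_f^{\max}$ bound the packet sizes of flow $f$. Its Proposition 2 bounds every strict curve by the minimum of the shaping curves. Its Theorem 6 bounds individual curves by one packet when three cross flows share a contract and one of them exceeds its burst. Its Theorem 7 is the bound $3r$. That paper also mentions an unpublished conjecture of Hamscher, whose content is not given.

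Making flows block each other in turn is the idea behind the instability proofs in [1], [7] and [8]. We optimize over all such patterns. Reading a max-plus recursion as a longest path is standard [9], and the resulting scheduling problem resembles recharging bandits [11]. Hardness of exact delay analysis is known for feed-forward networks [10]. Our hardness result concerns one element.

## IV. System Model and Notations

The IR processes a set $\mathcal F$ of $N$ flows. Flow $f$ has the shaping curve $\sigma_f=\gamma_{r_f,b_f}$ with $r_f>0$. Its packets may have any size in $[L_f^{\min},L_f^{\max}]$, where $0<L_f^{\min}\le L_f^{\max}\le b_f$. We put
$$r^{\min}=\min_fr_f,\qquad \sigma^{\min}=\min_f\sigma_f,\qquad L^{\max}=\max_fL_f^{\max}.$$

Packet $n$ has arrival time $B_n\ge0$, size $L_n$, flow $F_n$ and departure time $D_n$. Packets are numbered in queue order. Simultaneous arrivals are allowed, and finitely many packets arrive in any bounded interval. We write $V[m,n]$ for the total size of packets $m,\dots,n$, and $V_f[m,n]$ for the part that belongs to $f$. With $D_0=0$ and $f=F_n$, the IR is defined by [3]
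$$D_n=\max\Big\{B_n,\;D_{n-1},\;\max_{m<n,\;F_m=f}\Big(D_m+\frac{V_f[m,n]-b_f}{r_f}\Big)\Big\}.\tag{1}$$

Let $S_f$ be the set of total sizes of finite collections of packets of $f$, including $0$. We need two roundings:
$$\lceil x\rceil_f=\min\{v\in S_f:v\ge x\},\qquad\langle x\rangle_f=\inf\{v\in S_f:v>x\}.$$
Both are at most $x+L_f^{\max}$ for $x\ge-L_f^{\max}$, because $S_f$ contains the multiples of $L_f^{\max}$.

The size ranges are *wide* if $L_f^{\max}\ge2L_f^{\min}$ for every $f$, as with Ethernet frames of 64 to 1518 bytes. In that case $S_f=\{0\}\cup[L_f^{\min},\infty[$. We assume wide ranges only where we say so.

## V. The Largest Context-Agnostic Service Curves

### A. Blocking Chains

A *link* is a pair of packets $m<n$ of one flow $f$ whose *volume* $v=V_f[m,n]$ exceeds $b_f$. Its *work* is $(v-b_f)/r_f$. A *chain* is a nonempty list of links with $m_1<n_1<m_2<\dots<m_K<n_K$. Its work $w$ is the sum of the works of its links.

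**Lemma 1 (Chains).** Every chain with $n_K\le n$ satisfies $D_n\ge B_{m_1}+w$. If $D_n>B_n$, equality holds for some such chain.

Thus every delay is caused by flows that take turns blocking the queue, and each turn is discounted by one full burst. The proof is in Appendix A.

### B. The Optimal Curves

**Theorem 1 (Largest context-agnostic curves).** For any IR as in Section IV, the following hold for context-agnostic curves.

1. The largest strict service curve is
$$\beta^{\rm st}(t)=\min_f\,\langle r_ft-L_f^{\max}\rangle_f .$$
2. The curve $\min_f|\sigma_f-L_f^{\max}|^+$ is a service curve, and every service curve is at most
$$\beta^\sharp(t)=\min_f\,\lceil\sigma_f(t)-L_f^{\max}\rceil_f .$$
If the size ranges are wide, or are the same for all flows, then $\beta^\sharp$ is a service curve and hence the largest.
3. The curve $\sigma^{\min}$ is a fluid service curve, and every fluid service curve is at most $\sigma^{\min}+L^{\max}$. If the size ranges are wide, $\sigma^{\min}$ is the largest.

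In all three cases the optimal long-term rate is $r^{\min}$.

*Intuition.* The upper bounds are elementary: one flow sends a large burst. The guarantees say that mixing flows cannot do essentially more harm. A chain progresses at least at the rate of its slowest flow, and it benefits from the burst of that flow at least once. The proof is in Appendix B-A.

Part 1 gives the strict rate-latency curve with rate $r^{\min}$ and latency $\max_fL_f^{\max}/r_f$. The latency is that of [1, Thm. 5]. For equal contracts and Ethernet sizes, the rate is $1518/64\approx23.7$ times larger. For equal contracts and a single packet size, $\beta^{\rm st}$ is the staircase of [1], which is therefore optimal in that case.

A curve that explains shaping-for-free in the sense of [1] is at least $\sum_f\sigma_f$ [1, Lemma 1]. By Part 3, no such fluid service curve exists once $N\ge2$, whatever the leaky-bucket contracts.

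## VI. Optimal Rates under Known Arrival Curves

Large bursts may be impossible in a given network, so we now let the service curve depend on the traffic. Let $\mathcal X(\alpha)$ be the set of trajectories in which each flow $f$ enters the IR with the arrival curve $\alpha_f=\gamma_{\rho_f,a_f}$, where $\rho_f>0$ and $a_f\ge L_f^{\max}$. Equivalently,
$$V_f[m,n]\le a_f+\rho_f(B_n-B_m)\quad\text{for all packets }m\le n\text{ of }f.$$
Nothing is assumed about how the flows interleave. We put $T_f=a_f/\rho_f$ and $\tau=\max_fT_f$.

### A. Schedules

A *schedule* of length $\ell$ is a finite, possibly empty, list of *visits*. Visit $k$ has a flow $f_k$, a time interval $[s_k,e_k]$, and a volume $v_k\in S_{f_k}$ with $v_k>b_{f_k}$. We require $0\le s_1\le e_1\le s_2\le e_2\le\dots\le\ell$ and, for any two visits $j\le k$ of the same flow $f$,
$$\sum_{j\le i\le k,\;f_i=f}v_i\le a_f+\rho_f(e_k-s_j).\tag{2}$$
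The schedule has volume $v=\sum_kv_k$ and work $w=\sum_k(v_k-b_{f_k})/r_{f_k}$. Ranging over all schedules, define
$$\Lambda=\sup\frac{w}{\ell+\tau},\qquad R^*=\inf\Big\{\frac vw:\;w>\ell+\tau\Big\}.\tag{3}$$
We call $\Lambda$ the *blocking load*. By (2), $\Lambda\le\sum_f\rho_f/r_f$. Also $R^*\ge r^{\min}$, and $R^*$ is finite exactly when $\Lambda>1$.

### B. The Optimal Rate for the Aggregate

**Theorem 2 (Optimal aggregate rate).** Consider the trajectories of $\mathcal X(\alpha)$.

1. If $\Lambda\le1$, every delay is at most $\tau$, and $\beta_{R,\tau}$ is a service curve for every $R$.
2. If $\Lambda>1$, the delay is unbounded. The rate-latency curve with rate $R^*$ and latency $\tau+L^{\max}/R^*$ is a service curve, and no service curve has a long-term rate above $R^*$.

*Intuition.* Schedules are the chains that the arrival curves permit. A delay above $\tau$ needs a schedule with $w>\ell+\tau$, and such a schedule delivers at least $R^*w$ data. Conversely, it can be repeated after a pause of length $\tau$, which keeps the IR congested at throughput $v/w$. The proof is in Appendix B-B.

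**Corollary 1 (Nearly conforming traffic).** Let $N\ge2$. Suppose that $\rho_f=r_f$ and $a_f\ge b_f$ for all $f$, with $a_f>b_f$ for at least one flow. Then $\Lambda>1$ and $R^*=r^{\min}$.

Consequently, fix any $d>0$. Suppose that a service curve holds whenever the sources conform to the $\sigma_f$ and the upstream system is lossless, FIFO-per-flow and has delay at most $d$. Then its long-term rate is at most $r^{\min}$.

This replaces the bound $3r$ of [1, Thm. 7] by the exact value. It needs two flows instead of four, it does not need equal contracts, and every flow is constrained. The proof is in Appendix B-C.

### C. The Optimal Rate for an Individual Flow

**Theorem 3 (Optimal individual rate).** Let $N\ge2$. Let flow $g$ be unconstrained, and let each other flow $f$ have the arrival curve $\alpha_f$. Compute $\Lambda$ and $\tau$ for $\mathcal F\setminus\{g\}$.

1. If $\Lambda<1$, the IR offers $g$ the rate-latency curve with rate $r_g(1-\Lambda)$ and latency $\Lambda\tau/(1-\Lambda)$.
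2. If $\Lambda\le1$, no individual service curve for $g$ has a long-term rate above $r_g(1-\Lambda)$.
3. If $\Lambda>1$, the only individual service curve for $g$ is zero.

*Intuition.* The cross traffic can occupy the head of the queue for a fraction $\Lambda$ of the time, and $g$ receives rate $r_g$ during the rest. The proof is in Appendix B-D.

With Corollary 1, Part 3 lowers the one-packet bound of [1, Thm. 6] to zero, and two cross flows suffice.

### D. Closed Forms

**Proposition 1.**

1. If $a_f\le b_f$ for all $f$, then $\Lambda=\max_f\rho_f/r_f$.
2. If the size ranges are wide, and $\rho_f/r_f=\theta$ and $b_f/a_f=\mu<1$ for all $f$, then $\Lambda=\theta\,(N-(N-1)\mu)$.
3. If, in addition, all flows have the same parameters $(r,b,\rho,a)$ with $\rho<r$, and $\Lambda>1$, then
$$R^*=r+(r-\rho)\frac{b}{a-b}.$$

The proof is in Appendix B-E.

By Part 1 and Theorem 3, even conforming cross traffic reduces the rate of $g$ to $r_g(1-\max_{f\ne g}\rho_f/r_f)$. This corrects an informal remark in [1, §VI-B], according to which $g$ then receives its whole shaping curve. Packets that pile up behind a burst of $g$ must themselves be reshaped, and they block later packets of $g$.

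The table summarizes the comparison.

| Guarantee | Limit in [1] | This paper |
|---|---|---|
| Context-agnostic long-term rate | at most $3r$ (four flows, three with equal contracts) | exactly $r^{\min}$ |
| Strict service curve | at most $\sigma^{\min}$ | the largest is $\beta^{\rm st}$ |
| Aggregate rate on $\mathcal X(\alpha)$ | not determined | exactly $R^*$ |
| Individual service curve | at most one packet (three cross flows with equal contracts and excess burst) | rate $r_g(1-\Lambda)$ if $\Lambda\le1$; zero curve if $\Lambda>1$ |

## VII. Computing the Optimal Rates

### A. Two Linear Programs

Suppose that the $T_f$ are integers. If they are rational, a change of time unit achieves this. Define a graph with nodes $(x,h)$, where $x_f\in\{0,\dots,T_f\}$ is the token level of $f$ in time units and $h\in\mathcal F\cup\{\bot\}$ is the flow being visited. Three kinds of edges leave each node.

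| Edge | Effect | Duration | Volume | Work |
|---|---|---|---|---|
| start $f$ | $h\leftarrow f$, $x_f\leftarrow0$ | $0$ | $\rho_fx_f$ | $(\rho_fx_f-b_f)/r_f$ |
| stop | $h\leftarrow\bot$ | $0$ | $0$ | $0$ |
| wait | $x_f\leftarrow\min(T_f,x_f+1)$ for $f\ne h$ | $1$ | $\rho_h$ | $\rho_h/r_h$ |

The entries use the values before the edge is taken. Waiting has zero volume and work if $h=\bot$. For a non-negative circulation $z$ on this graph, let $\ell(z)$, $v(z)$ and $w(z)$ be its total duration, volume and work.

**Proposition 2.** If the size ranges are wide and the $T_f$ are integers, then $\Lambda=\max\{w(z):\ell(z)=1\}$. If moreover $\Lambda>1$, then $R^*=\min\{v(z):w(z)=1,\;\ell(z)\le1\}$.

The proof is in Appendix B-F. The graph has $(N+1)\prod_f(T_f+1)$ nodes, which is exponential in $N$.

### B. Hardness

**Theorem 4 (Hardness for one IR).** Given rational shaping curves and arrival curves, each of the following is strongly coNP-hard to decide:

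1. whether the delay is bounded on $\mathcal X(\alpha)$;
2. whether an additional unconstrained flow $g$ has a nonzero individual service curve.

This holds even if all packet sizes range over $[1,2]$ and the constrained flows have $\rho_f=1<r_f$ and $a_f=2b_f$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates the optimal individual rate within any multiplicative factor.

*Intuition.* The blocking load reaches its natural upper bound only if every flow is visited again exactly when its tokens are replenished. One flow acts as a clock and cuts time into equal slots. The visits of the other flows must then fill these slots exactly, which encodes 3-Partition. The proof is in Appendix B-G.

## VIII. Conclusion

An IR with leaky-bucket contracts guarantees the rate of its slowest contract to arbitrary traffic, and no more. Leaky-bucket information about the input raises the aggregate guarantee exactly to $R^*$. It leaves an individual flow the fraction $|1-\Lambda|^+$ of its contract rate. Deciding whether that fraction is positive is already intractable, unless $\mathrm P=\mathrm{NP}$.

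We have not optimized the latencies in Theorems 2 and 3. When the size ranges are not wide, a gap of at most one packet remains for fluid curves, and also for simple curves if the ranges differ between flows.

## Appendix A. Formal Tools for the Proofs

### A. Chains

By (1) and $L_f^{\max}\le b_f$, any packets $m\le n$ of a flow $f$ satisfy
$$D_n\ge D_m+(V_f[m,n]-b_f)/r_f.\tag{4}$$

*Proof of Lemma 1.* The inequality follows from (4), the monotonicity of $D$, and $D_{m_1}\ge B_{m_1}$.

For the equality, use induction on $n$ and assume $D_n>B_n$. If $D_n=D_{n-1}$, then $D_{n-1}>B_{n-1}$ and the chain for $n-1$ serves. Otherwise (1) gives a link $(m,n)$, of flow $f$ and volume $v$, with $D_n=D_m+(v-b_f)/r_f$.

If $D_m=B_m$, this link is the required chain. If not, take a chain that attains $D_m$. When $n_K<m$, append the link. When $n_K=m$, replace the last link, of volume $v_K$, by $(m_K,n)$. The new volume is $v_K+v-L_m\ge v_K+v-b_f$, so the new work is at least the sum of the two works. In both cases $D_n\le B_{m_1}+w$, and the first part gives equality. ∎

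If only one flow is active, a chain has work at most $(V[m_1,n]-b_f)/r_f$. Hence in that case
$$D_n=\max_{m\le n}\big\{B_m+|V[m,n]-b_f|^+/r_f\big\}.\tag{5}$$

**Lemma 2 (Packet test).** Suppose that, whenever $B_n<t\le D_n$, some packet $m\le n$ satisfies $\beta(t-B_m)\le V[m,n-1]$. Then $\beta$ is a service curve. The same holds for an individual curve of $g$, with $m,n$ packets of $g$ and $V_g$ in place of $V$.

*Proof.* Let $n$ be the first packet with $D_n\ge t$. If there is none, or if $B_n\ge t$, then $R^{\mathtt D}(t)=R^{\mathtt B}(t)$. Otherwise
$$R^{\mathtt D}(t)=V[1,m-1]+V[m,n-1]\ge R^{\mathtt B}(B_m)+\beta(t-B_m).$$
For flow $g$, count only its packets. ∎

### B. Schedules

**Lemma 3.**

1. In a trajectory of $\mathcal X(\alpha)$, any set of links of a chain with $n_K\le n$ gives a schedule of length $B_n-B_{m_1}$ with the same volumes.
2. Schedules placed one after another, with pauses of length $\tau$, form a schedule.
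3. Each schedule is realized by a trajectory of $\mathcal X(\alpha)$ in which visit $k$ consists of consecutive packets of total size $v_k$ that arrive in $[s_k,e_k]$. The last packet leaves at least $w$ after the first. This remains true if other packets are queued before them.

*Proof.* For Part 1, give link $k$ the interval $[B_{m_k}-B_{m_1},\,B_{n_k}-B_{m_1}]$. The arrival curves imply (2).

For Part 2, add the constraints (2) of the individual schedules. Each additional $a_f$ is covered by a pause, since $\rho_f\tau\ge a_f$.

For Part 3, split each $v_k$ into packets. For each flow $f$, feed the packets of visit $k$ at time $s_k$ to an auxiliary one-flow regulator with curve $\alpha_f$. Use its output as the input of the IR. This output conforms to $\alpha_f$. By (5) and (2), the packets of visit $k$ appear in $[s_k,e_k]$, so we can queue them in the order of the visits. The bound on departure times follows from (4), applied to each visit. ∎

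A *timing* is a list of visits without volumes. The *gap* $G$ of a visit of $f$ is the time since the previous visit of $f$ ended, with $G=T_f$ for the first visit. If the visit has duration $d$, its *full volume* is $\rho_f(\min(T_f,G)+d)$. The *span* of $f$ is the time from the start of its first visit to the end of its last, or $0$ if it has none.

**Lemma 4.**

1. Full volumes satisfy (2). In any schedule, the total volume of $f$ is at most the sum of the full volumes of its visits.
2. Suppose $a_f>b_f$, and put $\kappa_f=\rho_fb_f/(r_fa_f)$ and $u_f=\rho_f/r_f-\kappa_f$. With full volume, a visit contributes the work
$$u_f(G+d)+\kappa_fd-\kappa_f|T_f-G|^+-u_f|G-T_f|^+.\tag{6}$$
If $f$ is visited, the terms $G+d$ of its visits sum to $T_f$ plus its span.
3. Replace every time $x$ of a timing, including $\ell$, by $\lfloor x+U\rfloor$, with one $U$ uniform in $[0,1[$. The result is an integer timing. If a function of the difference of two times is affine between consecutive integers, its expectation equals its original value.

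*Proof.* The first claim of Part 1 follows by summation. For the second, cut the visits of $f$ into runs at the gaps $G\ge T_f$. The full volumes of a run sum to the right-hand side of (2) for that run.

For Part 2, use $b_f/r_f=\kappa_fT_f$ and distinguish $G\le T_f$ from $G\ge T_f$.

For Part 3, the map preserves order and fixes $0$. It rounds each difference to one of the neighbouring integers without changing its mean. ∎

## Appendix B. Formal Proofs

### A. Proof of Theorem 1

**Part 1, guarantee.** Let $]s,t]$ be backlogged, with $s<t$. Let $p$ be the first packet with $D_p\ge s$, and $n$ the first with $D_n\ge t$. The output is $V=R^{\mathtt D}(t)-R^{\mathtt D}(s)=V[p,n-1]$.

For $p\le j\le n$ put $t_j=\max(s,D_{j-1})<t$. Then $B_j\le t_j$, since otherwise the IR would be empty just after $t_j$. Applying (4) up to the previous packet of the same flow shows that the third term of (1) is at most $D_{j-1}+L_j/r_{F_j}$. Hence $D_j\le t_j+L_j/r^{\min}$, and by induction
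$$t_j\le s+V[p,j-1]/r^{\min}.\tag{7}$$

Let $f=F_n$. Since $D_n\ge t>t_n$, some $m<n$ of flow $f$ satisfies $D_n=D_m+(V_f[m,n]-b_f)/r_f$. Take the smallest such $m$.

Suppose $m<p$, and let $j$ be the last packet of $f$ before $p$. By (4) and $D_j<s$,
$$t\le D_j+V_f[p,n]/r_f<s+(V_f[p,n-1]+L_f^{\max})/r_f.$$
As $V_f[p,n-1]\in S_f$, we get $V\ge\langle r_f(t-s)-L_f^{\max}\rangle_f$.

Suppose $m\ge p$. If the third term of (1) attained $D_m$, with an index $m'<m$, then
$$D_{m'}+(V_f[m',n]-b_f)/r_f=D_m+(V_f[m,n]-L_m)/r_f\ge D_n,$$
which contradicts the minimality of $m$. So $D_m\le t_m$. Using $L_n\le b_f$ and (7),
$$t\le t_m+V_f[m,n-1]/r_f\le s+V/r^{\min}.$$
Thus $V\ge r^{\min}(t-s)\ge\beta^{\rm st}(t-s)$.

**Part 1, limit.** Fix $f$, $t>0$, and $V\in S_f$ with $V>r_ft-L_f^{\max}$. At time $0$, let $f$ send packets totalling more than $b_f$, then packets totalling $V$, then one packet of size $L_f^{\max}$.

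Let $s_0$ be the time at which the first group finishes leaving. By (5), the final packet leaves at $s_0+(V+L_f^{\max})/r_f>s_0+t$. For small $\eta>0$, the period $]s_0+\eta,s_0+\eta+t]$ is backlogged and has output at most $V$. So every strict service curve is at most $V$ at $t$. Take the infimum over $V$ and $f$.

**Part 2, guarantee.** Let $B_n<t\le D_n$. Take a chain with $D_n=B_m+w$, where $m=m_1$. Let $f_k$ and $v_k$ be the flows and volumes of its links, and let $h$ be a flow of the chain with the smallest rate. Then
$$r_hw\le\sum_k(v_k-b_{f_k}).\tag{8}$$
If $n_K<n$ or $F_n=h$, then $\sum_kv_k\le V[m,n-1]+L_h^{\max}$. Otherwise packet $n$ ends a link of another flow, and the burst subtracted for that link is at least $L_n$. In both cases, keeping the burst of one link of $h$ gives
$$V[m,n-1]\ge\sigma_h(w)-L_h^{\max}\ge\sigma_h(t-B_m)-L_h^{\max}.$$
Lemma 2 yields the first curve.

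The packets $m,\dots,n-1$ include a packet of $h$. Under either hypothesis on the size ranges, it follows that $V[m,n-1]\in S_h$. Then $V[m,n-1]\ge\beta^\sharp(t-B_m)$, and Lemma 2 applies again.

**Part 2, limit.** Fix $f$ and $t>0$. At time $0$, let $f$ send packets totalling $V=\lceil\sigma_f(t)-L_f^{\max}\rceil_f$, followed by one of size $L_f^{\max}$. By (5), the last packet does not leave before $t$. Hence
$$V\ge R^{\mathtt D}(t)\ge\min(\beta(t),V+L_f^{\max}),$$
so $\beta(t)\le V$.

**Part 3.** Consider the element with output $R^{\mathtt C}=\max(R^{\mathtt D},R^{\mathtt B}\otimes\sigma^{\min})$. It is causal and offers $\sigma^{\min}$. For $t>D_n$ we have $R^{\mathtt C}(t)\ge V[1,n]$.

For $t<D_n$ we claim $R^{\mathtt C}(t)<V[1,n]$. This is clear if $t\le B_n$. Otherwise $R^{\mathtt D}(t)<V[1,n]$, and with the chain of Part 2, (8) gives
$$(R^{\mathtt B}\otimes\sigma^{\min})(t)\le V[1,m-1]+\sigma_h(t-B_m)<V[1,m-1]+\sigma_h(w)\le V[1,n].$$
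A packetizer after this element therefore releases packet $n$ exactly at $D_n$.

Conversely, let $\beta$ be a fluid service curve and $t>0$. Let $f$ send a volume $V\in S_f$ with $V>\sigma_f(t)$ at time $0$. Its last packet leaves after $t$, so the fluid element has output less than $V$ at $t$. That output is at least $\min(\beta(t),V)$. Hence $\beta(t)\le\langle\sigma_f(t)\rangle_f\le\sigma_f(t)+L_f^{\max}$. For wide ranges, $\langle\sigma_f(t)\rangle_f=\sigma_f(t)$. ∎

### B. Proof of Theorem 2

If $D_n>B_n$, Lemmas 1 and 3 give a packet $m$ and a schedule with
$$\ell=B_n-B_m,\qquad w=D_n-B_m,\qquad v\le V[m,n].$$
If $\Lambda\le1$, then $D_n-B_n=w-\ell\le\tau$. Lemma 2, applied with packet $n$ itself, completes Part 1.

Let $\Lambda>1$ and $B_n<t\le D_n$. If $t-B_n\le\tau$, the stated curve vanishes at $t-B_n$. Otherwise $w>\ell+\tau$, so
$$V[m,n-1]\ge v-L^{\max}\ge R^*w-L^{\max}\ge R^*(t-B_m)-L^{\max}.$$
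Lemma 2 proves the guarantee.

For the limit, take any schedule with $w>p:=\ell+\tau$, and realize $J$ copies with period $p$. All packets arrive before $Jp$, and the last one leaves no earlier than $Jw$. So the delay is unbounded as $J$ grows, and $R^{\mathtt D}(Jw)<Jv$.

Suppose that a service curve $\beta$ has a long-term rate above some $R>v/w$. Then $\beta(x)\ge Rx-C$ for some $C$ and all $x\ge0$. For $s>Jp$ we have $R^{\mathtt B}(s)=Jv$. For $0\le s\le Jp$, at least $\lfloor s/p\rfloor$ copies have arrived, so
$$R^{\mathtt B}(s)+\beta(Jw-s)\ge vs/p-v+R(Jw-s)-C.$$
The right-hand side is affine in $s$. At the endpoints it equals $JRw-v-C$ and $Jv+JR(w-p)-v-C$. Both exceed $Jv$ for large $J$. Thus $(R^{\mathtt B}\otimes\beta)(Jw)\ge Jv$, a contradiction. The long-term rate is therefore at most $v/w$, and we take the infimum over schedules. ∎

### C. Proof of Corollary 1

Choose distinct flows $1$ and $2$ such that $r_1=r^{\min}$ and
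$$\epsilon=(a_1-b_1)/r_1+(a_2-b_2)/r_2>0.$$
Pick $v_i\in S_i$ so large that $d_i=(v_i-a_i)/r_i\ge\tau$. Alternate between visits of the two flows, with durations $d_i$ and volumes $v_i$. These volumes are full, so (2) holds.

Each round has length $d_1+d_2$ and work $d_1+d_2+\epsilon$. After more than $\tau/\epsilon$ rounds, $w>\ell+\tau$. Hence $\Lambda>1$ and
$$R^*\le\frac{v_1+v_2}{d_1+d_2+\epsilon}.$$
The right-hand side tends to $r^{\min}$ as $v_1\to\infty$.

For the second statement, put $\rho_f=r_f$ and $a_f=b_f+r_fd$, and take any trajectory of $\mathcal X(\alpha)$. Pass each flow through an auxiliary one-flow regulator with curve $\sigma_f$. By (5), packet $n$ leaves it at a time $A_n\in[B_n,B_n+d]$. Let the source emit packet $n$ at $A_n$, and let the upstream system deliver it at $B_n+d$.

The sources conform, and the upstream system is FIFO-per-flow with delays in $[0,d]$. The IR sees the given trajectory shifted by $d$, which does not affect the service-curve inequality. So the curve holds on $\mathcal X(\alpha)$, and Theorem 2 applies. ∎

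### D. Proof of Theorem 3

**Part 1.** Let $n$ be a packet of $g$ with $B_n<t\le D_n$. Take a chain with $D_n=B_m+w$, and let $w_g$ be the work of its links of $g$. The remaining links form a schedule of length at most $t-B_m$. Therefore
$$t-B_m\le w\le w_g+\Lambda(t-B_m+\tau).$$
Let $m'$ be the first packet of the first link of $g$, or $m'=n$ if there is no such link. Since $L_n\le b_g$, we have $r_gw_g\le V_g[m',n-1]$. Since $B_m\le B_{m'}$,
$$V_g[m',n-1]\ge r_g\big((1-\Lambda)(t-B_{m'})-\Lambda\tau\big).$$
Lemma 2 concludes.

**Part 2.** Suppose that the long-term rate of an individual curve $\beta$ exceeds some $R>r_g(1-\Lambda)$. Then $\beta(x)\ge Rx-C$ for some $C\ge0$ and all $x\ge0$. Choose $c>C/R$, so that $\beta(c)>0$. Choose a cross-traffic schedule with $r_g(1-w/p)<R$, where $p=\ell+\tau\ge w$.

At time $0$, let $g$ send the volume
$$V=\lceil b_g+r_g(Jp-Jw+c)\rceil_g .$$
Queue $J$ copies of the schedule behind it, and let $g$ send one more packet at time $Jp$. That packet leaves no earlier than $(V-b_g)/r_g+Jw\ge y:=Jp+c$. So $R_g^{\mathtt D}(y)\le V$.

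Considering $s=0$, $0<s\le Jp$ and $s>Jp$ separately gives
$$(R_g^{\mathtt B}\otimes\beta)(y)\ge\min\{RJp,\;V+\beta(c),\;V+L_g^{\min}\}.$$
Since $V=r_g(1-w/p)Jp+O(1)$, this exceeds $V$ for large $J$, a contradiction.

**Part 3.** Choose a schedule with $w>p$, realize $J$ copies, and let $g$ send a single packet at $Jp$. Then
$$0=R_g^{\mathtt D}(Jw)\ge\min\{\beta(J(w-p)),L_g^{\min}\}.$$
This holds for every $J$, and $\beta$ is wide-sense increasing. Hence $\beta=0$. ∎

### E. Proof of Proposition 1

**Part 1.** By (2), a visit of $f$ of duration $d$ has work at most $d\rho_f/r_f$. This gives the upper bound. One long visit of the flow with the largest ratio gives the lower bound.

**Part 2.** Here $u_f=\theta(1-\mu)$ and $\kappa_f=\theta\mu$. The durations sum to at most $\ell$, so Lemma 4 gives
$$w\le(\ell+\tau)\big(N\theta(1-\mu)+\theta\mu\big).$$

For the lower bound, start a visit of one flow at time $0$. Every other flow $f$ first becomes due at $T_f$. Afterwards, a flow $f$ becomes due $T_f$ after its last visit ended. Whenever a flow is due, end the current visit and start a visit of that flow, breaking ties arbitrarily. Only finitely many visits start in bounded time.

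Stop at time $\ell$ and use full volumes. They exceed $b_f$, so they belong to $S_f$. All gaps equal $T_f$, the durations sum to $\ell$, and every span is at least $\ell-2\tau$. By (6), $w/\ell$ tends to the claimed value.

**Part 3.** A schedule with $K$ visits and $w>\ell$ satisfies $rw=v-Kb$ and $v<Ka+\rho w$. Eliminating $K$ gives $v/w>(ra-\rho b)/(a-b)$, which is the claimed value.

Conversely, $\Lambda>1$ implies $N\ge2$ and can be rewritten as
$$d_0:=\frac{a}{(N-1)\rho}<d^*:=\frac{a-b}{r-\rho}.$$
For $d_0\le d<d^*$, visit the flows cyclically, with duration $d$ and full volume $a+\rho d$. Each visit has work $(a+\rho d-b)/r>d$, so a long enough schedule has $w>\ell+\tau$. Its ratio is $v/w=r(a+\rho d)/(a+\rho d-b)$. As $d\to d^*$, this tends to $r+b/d^*$. ∎

### F. Proof of Proposition 2

*From schedules to circulations.* Consider a schedule with parameters $(\ell,v,w)$. Let $v_f$ be the total volume of a visited flow $f$, and $\bar v_f\ge v_f$ the sum of its full volumes. Round the timing as in Lemma 4. Independently, keep all visits of $f$ with probability $v_f/\bar v_f$, and otherwise delete them all.

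With full volumes, the result is a walk from the node $((T_f)_f,\bot)$. One stop edge and $\tau$ wait edges close it. The expected volume of $f$ is $v_f$, and its expected number of visits has not increased. The expected closed walk is thus a circulation $z$ with
$$\ell(z)=\ell+\tau,\qquad v(z)=v,\qquad w(z)\ge w.$$

*From circulations to schedules.* Decompose $z$ into simple cycles with weights $z_i$, and traverse cycle $i$ exactly $\lfloor Jz_i\rfloor$ times. Each of these walks describes visits whose volumes satisfy (2). A visit that is open at the start of a walk is taken to begin there, which costs $O(1)$ work.

Delete the visits with volume at most $b_f$. This does not decrease the work or increase the volume, and the remaining volumes belong to $S_f$. Join the walks by pauses of length $\tau$. We obtain a schedule with length at most $J\ell(z)+O(1)$, volume at most $Jv(z)$, and work at least $Jw(z)-O(1)$.

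The two constructions prove the formula for $\Lambda$. They also show that
$$R^*=\inf\{v(z):w(z)=1,\;\ell(z)<1\}.$$
If $\Lambda>1$, this set is nonempty. By convexity, allowing $\ell(z)=1$ does not change the infimum, and the resulting linear program attains it. ∎

### G. Proof of Theorem 4

We reduce from 3-Partition. An instance consists of $k$ integers $x_1,\dots,x_k$, with $k$ a multiple of $3$, that satisfy $Q/4<x_i<Q/2$ and sum to $kQ/3$. The question is whether they split into triples of sum $Q$. This problem is strongly NP-complete [12].

**The instance.** Put $y_i=3x_i-Q$, so that $|y_i|\le Q$ and we seek triples whose $y_i$ sum to zero. Put
$$H=4Q,\qquad M=10kH,\qquad 4r=2k+3-\frac1{6M}.$$
There are $k$ *item* flows, with $T_i=(k-1)H-y_i$ and $r_i=r$. There is one *clock* flow, with $T_0=3H$ and $r_0=2r$. Every flow has $\rho_f=1$, $a_f=T_f$, $b_f=T_f/2$, and packet sizes in $[1,2]$. All numerators and denominators are polynomial in $k$ and $Q$, and $\tau\le kH$.

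We show that $\Lambda>1$ if a partition exists and that $\Lambda<1$ otherwise. Theorems 2 and 3 then give both hardness statements. They also give the inapproximability, because the optimal individual rate is zero in the first case and positive in the second.

**If a partition exists.** Use period $kH$, divided into one slot of length $3H$ per triple. A slot starts with a clock visit of duration zero. The three items of its triple follow, with durations $H+y_i$. Every gap equals $T_f$.

With full volumes, the work per period is
$$\sum_{i=1}^k\frac{T_i/2+H+y_i}{r}+\frac k3\cdot\frac{3H/2}{2r}=\frac{(2k+3)kH}{4r}.$$
Hence $\Lambda\ge(2k+3)/(4r)>1$.

**The defect of a timing.** Let $\ell_{\rm it}$ be the total duration of the item visits, and define
$$E=(\ell-\ell_{\rm it})+\sum_f\big(\ell-\mathrm{span}(f)\big)+\sum_{\text{visits}}|G-T_f|.$$
We have $4ru_f=4r\kappa_f=2$ for items and $4ru_0=4r\kappa_0=1$ for the clock. The clock visits last at most $\ell-\ell_{\rm it}$ in total. Summing (6) shows that every schedule satisfies
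$$4rw\le(2k+3)(\ell+\tau)-E.\tag{9}$$

Consider an integer timing. The following closed intervals are called *bad*:

- each unit interval $[j,j+1]\subset[0,\ell]$ that lies in no item visit, with weight $1$;
- each interval between consecutive visits of a flow $f$ whose length $G$ differs from $T_f$, with weight $|G-T_f|$;
- for each flow, the intervals before its first visit and after its last visit, if they have positive length, or $[0,\ell]$ if it has no visit. Their weight is their length.

The weights are positive integers and sum to $E$. A bad interval of weight $e$ has length at most $\tau+e\le Me$. So it meets at most $e+2\le3e$ of the *windows* $[jM,(j+1)M]\subset[0,\ell]$.

**Claim.** If some window meets no bad interval, then a partition exists.

Assume the claim, and suppose that there is no partition. Every integer timing then has $E\ge(\ell/M-1)/3$. By Part 3 of Lemma 4, so does every timing. Apply this and (9) to $J$ copies of a schedule and let $J\to\infty$. We obtain $4r\Lambda\le2k+3-1/(3M)$, hence $\Lambda<1$.

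**Proof of the claim.** In such a window, item visits follow each other without interruption, and every gap that meets the window equals $T_f$. Clock visits have duration zero and occur every $3H$. A flow with a visit endpoint inside the window also has a visit on the other side of the adjacent gap, since otherwise a bad interval of the third kind would meet the window.

Call the common endpoint of two consecutive item visits a *switch*, and count switches with multiplicity. Every endpoint of an item visit in the interior of the window is a switch. So is every clock visit there, because visits do not overlap.

Choose a clock visit whose distance from the left end of the window lies between $2kH$ and $3kH$, and take it as time $0$. All times used below are in the interior of the window.

*Step 1: for $0\le q\le4k$, there is a switch within $Q$ of $qH$.* If $q\equiv0\pmod3$, there is a clock visit at $qH$. If $q\equiv2$, there is one at $(q-k+1)H$. The item $i$ whose visit ends there starts again $T_i$ later, at $qH-y_i$. If $q\equiv1$, there is a clock visit at $(q+k-1)H$. The item $i$ whose visit starts there ended its previous visit at $qH+y_i$.

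*Step 2: there are no other switches in $[-Q,4kH+Q]$.* Any $k$ consecutive switches involve $k+1$ item visits, two of which belong to the same flow. These switches therefore span at least $\min_iT_i\ge(k-1)H-Q$.

The $Q$-neighbourhoods of $k-1$ consecutive multiples of $H$ lie in an interval of length $(k-2)H+2Q<(k-1)H-Q$. This interval contains at most $k-1$ switches, and Step 1 already provides $k-1$. Such intervals cover $[-Q,4kH+Q]$. So the switches there are exactly $z_0<\dots<z_{4k}$, each with multiplicity one. They satisfy $|z_q-qH|\le Q$, and $z_q=qH$ when $3\mid q$.

*Step 3: reading off the partition.* Let $h_q$ be the item visited during $[z_q,z_{q+1}]$. For $0\le q<3k$, its next visit starts at $z_{q+1}+T_{h_q}$. This is a switch within $2Q$ of $(q+k)H$, so it is $z_{q+k}$. Therefore
$$h_{q+k}=h_q,\qquad z_{q+k}=z_{q+1}+T_{h_q},$$
and $h_0,\dots,h_{k-1}$ are distinct.

For $q\in\{3,6,\dots,k\}$, apply the second identity three times, going from $z_q$ to $z_{q+k-1}$, $z_{q+2k-2}$ and $z_{q+3k-3}$. The first and last indices are multiples of $3$, so
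$$3(k-1)H=z_{q+3k-3}-z_q=T_{h_{q-1}}+T_{h_{q-2}}+T_{h_{q-3}}.$$
Thus $y_{h_{q-1}}+y_{h_{q-2}}+y_{h_{q-3}}=0$. These $k/3$ triples form the required partition. ∎
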